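\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PV}{\Pi^{\mathscr{P}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{The Validity Projection Makes Linear Distributional Temporal Difference Learning Nearly Minimax Optimal under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation error of distributional temporal difference (TD) learning with linear function approximation. The linear-categorical TD fixed point is a signed measure, and a final projection onto probability distributions has been proposed as a stopgap. We show that this step improves the order of the error. Let $H$ be the effective horizon, and suppose that the features represent the return distributions to accuracy $\eps$ in the weighted $1$-Wasserstein distance. Up to logarithmic factors, the projected fixed point has error at most $(H\eps)^{2/3}$, whatever the dimension and however fine the support. For $1/H\le\eps\le\sqrt H$, no estimator based on independent transitions has a better worst case. Omitting the projection, or imposing validity inside the Bellman equation, can raise the error to $H^{3/4}\eps^{1/2}$. The projected fixed point also recovers the level-weighted conditional value-at-risk curve with error $\sqrt H\eps$, the optimal order for the mean alone. Under misspecification, then, the whole return distribution is polynomially harder to learn than its expectation, while its tail averages are not.

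\noindent\textbf{Keywords:} distributional policy evaluation, temporal difference learning, misspecification, isotonic regression, minimax lower bounds
\end{abstract}

\section{Introduction}
Distributional policy evaluation asks for the law of the discounted return of a policy \cite{bellemare2017,bdr}. On a large state space this law must be approximated, and the simplest choice is to make its cumulative distribution function (CDF) linear in state features on a grid of $K+1$ atoms \cite{bellemare2019,lyle}. Peng, Jin, Zhang and Zhang \cite{peng} and Jin, Peng, Yang and Zhang \cite{jin} proved that the resulting TD fixed point $\eta_{\ts}$ can be estimated with a number of samples that does not grow with $K$. Their bounds parallel those for classical linear TD learning.

The fixed point may have negative masses. Jin et al.\ \cite[Appendix F]{jin} therefore suggest projecting it, after training and state by state, onto the probability distributions. They show that this cannot increase the Cram\'er error. They regard it as a provisional remedy and point to constrained stochastic approximation as a possible replacement.

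We ask whether the projection does more than repair signs: \emph{does it change the order of the approximation error, and could another method do better?}

The benchmark is the mean. If the features are accurate to within $\eps$, linear TD learning has error at most $\sqrt H\eps$, where $H=(1-\gamma)^{-1}$, and this order is optimal \cite{tvr,yu,mou}. For distributions, the guarantees of \cite{peng,jin} measure misspecification in the Cram\'er distance. In the Wasserstein distance, which those papers use to compare distributions with means, they give $H\sqrt\eps$. This is uninformative already at $\eps=1$, the size of a single reward. We show that the worst-case order after projection is $(H\eps)^{2/3}$, and that the projection is needed to reach it.

\subsection{Contributions}
All rates in this list are up to logarithmic factors.
\begin{itemize}
\item We prove that the projected fixed point has Wasserstein error $(H\eps)^{2/3}$, and error $\sqrt H\eps$ for the level-weighted conditional value-at-risk (CVaR) curve (Theorem~\ref{thm:upper}). The projection has no tuning parameter. The bounds pass to the algorithms of \cite{peng,jin} at no extra sample cost.
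\item We prove that the Wasserstein rate is minimax optimal for $1/H\le\eps\le\sqrt H$ (Theorem~\ref{thm:minimax}). For every smaller $\eps$ it remains optimal among procedures that use only the linear-categorical Bellman system (Theorem~\ref{thm:linear}).
\item We show that the unprojected fixed point has worst-case error $H^{3/4}\eps^{1/2}$, and that the validity-constrained fixed point is no better (Theorem~\ref{thm:other}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:back} sets up the problem and reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:other} treats the two alternatives to the final projection, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{Backgrounds}\label{sec:back}
\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $[N]=\{1,\dots,N\}$. Set
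\[
H=(1-\gamma)^{-1},\qquad \iota=H/K,\qquad x_k=k\iota,\qquad \Lambda(\eps)=\log(eH/\eps).
\]
The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,H]$. We identify $f\in\R^K$ with the function that equals $f_k$ on the cell $[x_k,x_{k+1})$, $0\le k<K$, and vanishes elsewhere. Its primitive is $If(x)=\int_0^xf$.

For signed measures of mass one on $[0,H]$, with CDFs $F_\nu$ and $F_{\nu'}$, the $1$-Wasserstein and Cram\'er distances are $W_1=\|F_\nu-F_{\nu'}\|_1$ and $\ell_2=\|F_\nu-F_{\nu'}\|_2$. A subscript $\mu$ on a norm or distance denotes its root mean square over $s\sim\mu$. For example, $W_{1,\mu}^2(\eta,\eta')=\E_{s\sim\mu}W_1^2(\eta(s),\eta'(s))$.

For probability measures we also use
\[
D(\nu,\nu')=\sup_{0<\alpha\le1}\alpha\,\bigl|\mathrm{CVaR}_\alpha(\nu)-\mathrm{CVaR}_\alpha(\nu')\bigr|,
\qquad \mathrm{CVaR}_\alpha(\nu)=\frac1\alpha\int_0^\alpha F_\nu^{-1}.
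\]
This distance is at least the difference of the means and at most $W_1$.

\subsection{Preliminaries}
\paragraph{Distributional policy evaluation}
A fixed policy $\pi$ induces a Markov reward process on $\mathcal S$ with rewards in $[0,1]$ and a unique stationary law $\mu$. The return distributions $\eta^\pi$ form the fixed point of the operator $\T$, where $(\T\eta)(s)$ is the law of $r+\gamma X$ for a transition $(r,s')$ from $s$ and $X\sim\eta(s')$. The operator extends linearly to signed measures. In the generative model setting, the learner observes independent transitions $(s,r,s')$ with $s\sim\mu$.

\paragraph{Linear-categorical parameterization}
The features $\phi:\mathcal S\to\R^d$ satisfy $\|\phi(s)\|\le1$, and $\E_\mu[\phi\phi^\top]$ has smallest eigenvalue $\lambda_{\min}>0$. The model $\eta_\theta(s)$ of \cite{peng,jin} has atoms $x_0,\dots,x_K$ and CDF
\[
F_\theta(s)=\Bigl(\phi(s)^\top\theta(k)+\tfrac{k+1}{K+1}\Bigr)_{k=0}^{K-1}.
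\]
The categorical projection $\Pi_K$ averages a CDF over each cell. Equivalently, it rounds each point to a neighbouring atom, randomly and without bias. Let $\eta^{\pi,K}$, with CDF $F^{\pi,K}$, be the fixed point of $\Pi_K\T$. It consists of probability measures \cite{rowland}. Let $\Pi_\phi$ be the orthogonal projection of $L^2(\mu)$ onto the span of the features, applied separately at each $x$. The linear-categorical fixed point is the unique solution of
\begin{equation}\label{eq:fp}
\Pi_\phi\bigl(F_{\ts}-F_{\Pi_K\T\eta_{\ts}}\bigr)=0 .
\end{equation}
In coordinates this is the system $\bar A\theta=\bar b$ of \cite[Proposition 2]{jin}. For every $K$, its coefficients are determined by $\E[\phi(s)\phi(s)^\top]$ and by the measures
\begin{equation}\label{eq:moments}
\E\bigl[\phi(s)\phi(s')^\top\ind\{r\in\cdot\}\bigr],\qquad \E\bigl[\phi(s)\ind\{r\in\cdot\}\bigr].
\end{equation}

\paragraph{Validity projection}
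The map $\PV$ of \cite[Appendix F]{jin} sends a signed categorical measure to the $\ell_2$-nearest probability measure on the same atoms, separately at each state. It is isotonic regression of the CDF with values restricted to $[0,1]$, and it takes $O(K)$ time per state.

\paragraph{Misspecification}
We measure the quality of the features by
\[
\eps_\phi=\inf_\eta W_{1,\mu}(\eta,\eta^\pi),\qquad \eps_K=\min_\theta W_{1,\mu}(\eta_\theta,\eta^{\pi,K}).
\]
The infimum is over the grid-free linear models $\eta(s)=\mathrm{Unif}[0,H]+\sum_i\phi_i(s)\nu_i$, where the $\nu_i$ are signed measures of mass zero on $[0,H]$. Neither comparator is required to be nonnegative.

\subsection{Related Works}
\paragraph{Misspecified policy evaluation}
Approximation bounds for linear TD learning go back to Tsitsiklis and Van Roy \cite{tvr}. Instance-dependent versions and lower bounds appear in \cite{yu,mou,amortila}. We use the Pythagorean argument from this literature. Our minimax construction borrows state aliasing from \cite{amortila}, and from \cite{mou} the use of a state space much larger than the sample. Lower bounds restricted to moment-based estimators were studied in \cite{perdomo}. The spreading of a localized error by least squares resembles the $\sqrt d$ amplification in \cite{du,lattimore}. All of these works concern expectations.

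\paragraph{Distributional approximation error}
Cram\'er-type bounds under linear approximation are given in \cite{bellemare2019,bdr} and refined in \cite[Proposition 1]{jin}. Hong, Qi and Wong \cite{hong} study misspecification in the energy distance. Farahmand \cite{farahmand} introduced characteristic-function methods for the Bellman equation, and Cai, Wei and Zhong \cite{cai} prove that $\T$ contracts a family of frequency-weighted Hilbert norms. Our norms are of a similar kind, but are built so that the contraction survives the grid projection $\Pi_K$.

\paragraph{Monotonization}
Making an estimate monotone cannot increase its distance to a monotone target \cite{rwd,chernozhukov}, and in regular problems the correction is asymptotically negligible \cite{westling}. Here it removes a polynomial factor from a deterministic bias. Our proof uses the quadratic $K$-functional of interpolation theory \cite{bergh} and a truncation in the spirit of Ledoux's proof of improved Sobolev inequalities \cite{ledoux}.

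\paragraph{Comparison of theoretical results}
The closest Wasserstein guarantee we know of is \cite[Proposition 3.2]{peng}. It bounds $W_{1,\mu}^2(\eta_{\ts},\eta^\pi)$ by $H^3/K+H^2\min_\theta\ell_{2,\mu}^2(\eta_\theta,\Pi_K\eta^\pi)$. Since $\ell_2^2\le W_1$ for probability measures, this gives $H\sqrt\eps$ on a fine grid when some nonnegative model is $\eps$-accurate. Table~\ref{tab} compares the worst-case rates.

\begin{table}[h]
\centering
\caption{Worst-case error under misspecification $\eps\le\sqrt H$ on a fine grid, up to logarithms. The starred bound assumes that the features span the constants.}\label{tab}
\begin{tabular}{|l|l|c|c|l|}
\hline
Loss & Method & Upper & Lower & Source\\ \hline
$W_{1,\mu}$ & $\eta_{\ts}$ & $H\eps^{1/2}$ & & \cite{peng}\\
$W_{1,\mu}$ & $\eta_{\ts}$ & $H^{3/4}\eps^{1/2}$ (*) & $H^{3/4}\eps^{1/2}$ & Theorem~\ref{thm:other}\\
$W_{1,\mu}$ & constrained fixed point & & $H^{3/4}\eps^{1/2}$ & Theorem~\ref{thm:other}\\
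$W_{1,\mu}$ & $\PV\eta_{\ts}$ & $(H\eps)^{2/3}$ & $(H\eps)^{2/3}$ & Theorems~\ref{thm:upper}, \ref{thm:linear}\\
$W_{1,\mu}$ & best estimator, $\eps\ge1/H$ & $(H\eps)^{2/3}$ & $(H\eps)^{2/3}$ & Theorems~\ref{thm:upper}, \ref{thm:minimax}\\
$D_\mu$ & $\PV\eta_{\ts}$; best estimator & $H^{1/2}\eps$ & $H^{1/2}\eps$ & Theorems~\ref{thm:upper}, \ref{thm:minimax}\\ \hline
\end{tabular}
\end{table}

\section{Approximation Error after the Validity Projection}\label{sec:upper}
We first compare the projected fixed point with the tabular categorical solution, and then with the true return distributions.

\subsection{An Oracle Inequality}
\begin{theorem}\label{thm:upper}
For every instance and every $K\ge1$,
\[
W_{1,\mu}(\PV\eta_{\ts},\eta^{\pi,K})\lesssim\bigl(H\eps_K\Lambda(\eps_K)\bigr)^{2/3},
\qquad
D_\mu(\PV\eta_{\ts},\eta^{\pi,K})\lesssim\sqrt H\,\eps_K\Lambda(\eps_K).
\]
Both right-hand sides are read as zero when $\eps_K=0$.
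\end{theorem}

The proof is in Appendix~\ref{app:upper}. It starts from the fact that $\eta_{\ts}$, although defined through the Cram\'er distance, is nearly optimal at every resolution at once. For $f\in\R^K$ and $0<h\le H$, define the Hilbert norms
\begin{equation}\label{eq:norms}
\|f\|_-^2=\iota\sum_{k=0}^{K-1}If(x_k)^2+H\,If(H)^2,
\qquad
\|f\|_{(h)}^2=\min_{f_1+f_2=f}\bigl\{\|f_1\|_2^2+h^{-2}\|f_2\|_-^2\bigr\},
\end{equation}
where $f_1,f_2\in\R^K$. Informally, $\|f\|_{(h)}$ is the $L^2$ norm of $f$ after blurring at scale $h$.

\begin{proposition}\label{prop:scale}
For every $0<h\le H$ and every $\theta$,
\[
\|F_{\ts}-F^{\pi,K}\|_{(h),\mu}\le\sqrt H\,\|F_\theta-F^{\pi,K}\|_{(h),\mu}.
\]
In particular, the left-hand side is at most $\min\{2\eps_K\sqrt{H/h},\,H\}$.
\end{proposition}

This explains the exponent. Blurred at scale $h$, the error has $L^1$ size about $H\eps/\sqrt h$. Blurring moves a probability distribution by only $h$ in $W_1$, whereas it can move a signed measure much further. The two terms balance at $h=(H\eps)^{2/3}$. The proof shows that $\PV$ achieves this balance without knowing $\eps$.

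\subsection{Consequences for Learning}
\begin{corollary}\label{cor}
Suppose that $\eps_\phi\le\eps\le\sqrt H$ and $K\ge H^{3/2}/\eps$. For a universal constant $C$ and every $\theta$,
\begin{align*}
W_{1,\mu}(\PV\eta_\theta,\eta^\pi)&\le C\bigl(H\eps\Lambda(\eps)\bigr)^{2/3}+W_{1,\mu}(\eta_\theta,\eta_{\ts}),\\
D_\mu(\PV\eta_\theta,\eta^\pi)&\le C\sqrt H\,\eps\Lambda(\eps)+W_{1,\mu}(\eta_\theta,\eta_{\ts}).
\end{align*}
\end{corollary}

The last term is the estimation error studied in \cite{peng,jin}. For example, for $K\ge H$ and $\delta\le1$, the algorithm VrFLCTD reduces its root mean square to $\delta$ with
\[
\widetilde O\bigl(\delta^{-2}H^2\lambda_{\min}^{-1}(\|\ts\|_{V_1}^2+1)\bigr)
\]
independent transitions \cite[Theorem 3 and Proposition 4]{jin}. Here $\|\ts\|_{V_1}=\sqrt H\,\ell_{2,\mu}(\eta_{\ts},\eta_0)$, which is at most $2H^{3/2}$ by Appendix~\ref{app:upper}. The rates of Corollary~\ref{cor} are therefore reached with a sample size that is polynomial in $H$, $1/\lambda_{\min}$ and $1/\eps$, regardless of the number of states.

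\section{Lower Bounds}\label{sec:lower}
\subsection{Arbitrary Estimators}
An estimator receives $\gamma,\mathcal S,\phi,\mu$ and $n$ independent transitions, including the identities of the states. It may be randomized, and its output need not be linear in the features.

\begin{theorem}\label{thm:minimax}
Let $\gamma\ge1/2$, $0<\eps\le\sqrt H$ and $n\ge1$. Let $\mathfrak C$ be the class of finite irreducible instances with $\eps_\phi\le\eps$ and $\max\{d,\lambda_{\min}^{-1}\}\le CH^2\log H$, for a suitable universal constant $C$.
\begin{enumerate}
\item[(a)] If $\eps\ge1/H$, then
\[
\inf_{\hat\eta}\sup_{\mathfrak C}\ \E\,W_{1,\mu}(\hat\eta,\eta^\pi)\gtrsim\frac{(H\eps)^{2/3}}{\sqrt{\Lambda(\eps)}}.
\]
\item[(b)] For the value function, $\inf_{\hat V}\sup_{\mathfrak C}\E\|\hat V-V^\pi\|_{L^2(\mu)}\gtrsim\sqrt H\eps$. The same bound follows for the loss $D_\mu$.
\end{enumerate}
\end{theorem}

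The proof is in Appendix~\ref{app:lower}. Part (b) is the familiar rate for expectations \cite{mou}. We include it because our hypothesis constrains whole distributions, and is thus stronger than the usual one. As in \cite{mou}, the hard state spaces grow with $n$. This is unavoidable, since a fixed finite model can eventually be learned exactly.

Part (a) and Corollary~\ref{cor} determine the large-sample minimax error up to a factor $\Lambda(\eps)^{7/6}$. At $\eps=1$, for example, it is $H^{2/3}$ for the distribution and $H^{1/2}$ for the mean. In the hard instance, $N$ bits control $N$ separate quantile windows. The features lose sight of each bit for one time step, one bit at a time. The resulting misspecifications add in square, while the Wasserstein errors add linearly. A horizon has room for about $H$ such steps, which gives the condition $\eps\ge1/H$.

\subsection{Procedures Based on the Linear System}
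A \emph{linear-system procedure} is any map from $\gamma,\mathcal S,\phi,\mu$ and the exact coefficients $(\bar A,\bar b)$ for all $K$ to an estimate of $\eta^\pi$. This allows any choice of $K$, any post-processing of $\eta_{\ts}$, and any constrained or regularized solution of the system.

\begin{theorem}\label{thm:linear}
Let $\gamma\ge1/2$ and $0<\eps\le\sqrt H$. There are two finite irreducible instances with $\eps_\phi\le\eps$ such that every linear-system procedure has $W_{1,\mu}$ error $\gtrsim(H\eps)^{2/3}/\sqrt{\Lambda(\eps)}$ on at least one of them.
\end{theorem}

The proof is also in Appendix~\ref{app:lower}. In particular, our analysis of $\PV\eta_{\ts}$ is tight up to logarithms for arbitrarily small $\eps$.

\section{Unprojected and Constrained Fixed Points}\label{sec:other}
One could omit the final projection, or enforce validity throughout training. For the second option, let $\mathcal V$ be the set of models $\eta_\theta$ that are probability distributions at every state. This set is nonempty, closed and convex. Let $\Pi_{\mathcal V}$ be the $\ell_{2,\mu}$ projection onto it. Then $\Pi_{\mathcal V}\T$ is a $\sqrt\gamma$-contraction, and its fixed point $\eta^{\rm c}$ is the target of projected stochastic approximation in this geometry \cite{bertsekas}.

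\begin{theorem}\label{thm:other}
Let $\gamma\ge1/2$, $0<\eps\le\sqrt H$ and $K\ge2^{12}H^{3/2}/\eps$. Consider instances with $\eps_\phi\le\eps$ whose features span the constants.
\begin{enumerate}
\item[(a)] Every such instance satisfies $W_{1,\mu}(\eta_{\ts},\eta^\pi)\lesssim H^{3/4}\eps^{1/2}$.
\item[(b)] Some such instance satisfies $W_{1,\mu}(\eta_{\ts},\eta^\pi)\gtrsim H^{3/4}\eps^{1/2}/\sqrt{\Lambda(\eps)}$.
\item[(c)] Some such instance satisfies $W_{1,\mu}(\eta^{\rm c},\eta^\pi)\gtrsim H^{3/4}\eps^{1/2}/\sqrt{\Lambda(\eps)}$.
\end{enumerate}
The instances in (b) and (c) are finite and do not depend on $K$.
\end{theorem}

The proof is in Appendix~\ref{app:other}. To compare the rates, put $z=\eps/\sqrt H\le1$. Relative to the range $H$ of the return, the error is $z$ for the mean, $z^{2/3}$ after the final projection, and $z^{1/2}$ without it. Part (c) shows that validity alone does not give the better exponent. The constraint ties different values of $x$ together, so fitting a narrow discrepancy at one state can force mass to travel a long way at another.

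\section{Concluding Remarks}\label{sec:end}
Solving the unconstrained linear system and then projecting once is nearly minimax optimal for $1/H\le\eps\le\sqrt H$. Both natural alternatives lose a polynomial factor. Three questions remain open here.
\begin{itemize}
\item We have not determined the logarithmic factors, and for $\eps<1/H$ we prove Wasserstein optimality only among linear-system procedures.
\item Theorem~\ref{thm:minimax} concerns independent transitions. A trajectory allows multi-step targets, to which it does not apply. Corollary~\ref{cor} holds under any sampling scheme.
\item The hard chains are periodic, and their dimension grows with $H$ and $1/\eps$. Better rates may hold in fixed dimension or under fast mixing.
\end{itemize}

\appendix
\section{Technical Lemmas}
For $r\in[0,1]$, define $Y_r:\R^K\to\R^K$ by
\[
(Y_rf)_k=\frac1\iota\int_{x_k}^{x_{k+1}}f\Bigl(\frac{x-r}\gamma\Bigr)dx .
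\]
This is the matrix $C\tilde G(r)C^{-1}$ of \cite{jin}. If two categorical families have CDF difference $f(s)$, then their images under $\Pi_K\T$ have CDF difference $(Yf)(s):=\E[Y_rf(s')\mid s]$.

\begin{lemma}\label{lem:contract}
For all $r\in[0,1]$, $0<h\le H$ and $f\in\R^K$, we have $\|Y_rf\|_{(h)}\le\sqrt\gamma\,\|f\|_{(h)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:norms}, it suffices to prove the bound for $\|\cdot\|_2$ and for $\|\cdot\|_-$. The first follows from Jensen's inequality and a change of variables.

For the second, let $a_j=If(x_j)$, so that $a_0=0$. Let $y_k$ be $(x_k-r)/\gamma$ clipped to $[0,H]$. Since $If$ is linear on each cell,
\[
I(Y_rf)(x_k)=\gamma\,If(y_k)=\gamma\sum_{j=0}^Kq_{kj}a_j,\qquad q_{kj}=(1-|y_k-x_j|/\iota)_+ .
\]
Each row of $q$ sums to one, and $y_K=H$. We now bound the column sums.

Let $1\le j<K$. The points $y_k$ in $(x_{j-1},x_{j+1})$ are unclipped, so they are more than $\iota$ apart. There are at most two of them. If there are two, they lie on opposite sides of $x_j$, and their weights sum to $2-1/\gamma$. Hence $\sum_kq_{kj}\le1$.

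Let $j=K$ and $k=K-l$ with $l\ge1$. Since $\gamma H=H-1$, we have $y_k\le x_k/\gamma=H+(1-l\iota)/\gamma$. Thus $H-y_k\ge(l\iota-1)_+$, and
\[
\sum_{k<K}q_{kK}\le\sum_{l\ge1}\min\{1,(1/\iota-l+1)_+\}=1/\iota .
\]
Applying Jensen's inequality in each row gives
\[
\|Y_rf\|_-^2\le\gamma^2\Bigl(\iota\sum_{j<K}a_j^2+(1+H)a_K^2\Bigr)\le\gamma^2(2-\gamma)\|f\|_-^2\le\gamma\|f\|_-^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:embed}
For $0<h\le H$ and $f\in\R^K$, we have $\|f\|_{(h)}\le\min\{\|f\|_2,\,2h^{-1/2}\|f\|_1\}$.
\end{lemma}
\begin{proof}
Taking $f_2=0$ gives the first bound. It implies the second when $h<\iota$, because $\|f\|_2^2\le\|f\|_1^2/\iota$.

If $h\ge\iota$, group consecutive cells into blocks $B$ of between $\lfloor h/\iota\rfloor$ and $2\lfloor h/\iota\rfloor$ cells. Their lengths lie in $[h/2,2h]$. Let $f_1$ be the blockwise average of $f$, and let $f_2=f-f_1$. Then
\[
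\|f_1\|_2^2=\sum_B|B|^{-1}\Bigl(\int_Bf\Bigr)^2\le2h^{-1}\|f\|_1^2 .
\]
The primitive $If_2$ vanishes at the ends of every block and is at most $\int_B|f|$ in absolute value on $B$. Hence $\|f_2\|_-^2\le\sum_B|B|(\int_B|f|)^2\le2h\|f\|_1^2$.
\end{proof}

Put $h_j=2^{-j}H$ and $\mathcal B(f)=\sum_{j\ge0}\sqrt{h_j}\,\|f\|_{(h_j)}$.

\begin{lemma}\label{lem:dual}
Let $v:\R\to\R$ vanish outside $[0,H)$ and have total variation at most $2$. Then $|\langle f,v\rangle|\le10\|v\|_\infty^{1/2}\mathcal B(f)$ for every $f\in\R^K$.
\end{lemma}
\begin{proof}
Convexity on each cell gives $\|If\|_2\le\|f\|_-$. Let $g$ be Lipschitz with $g(H)=0$. Take the optimal decomposition in \eqref{eq:norms} and integrate the $f_2$ term by parts. This gives
\begin{equation}\label{eq:parts}
|\langle f,g\rangle|\le\|f\|_{(h)}\bigl(\|g\|_2+h\|g'\|_2\bigr).
\end{equation}

Let $t=\|v\|_\infty$, so that $t\le1$, and let $v_h(x)=h^{-1}\int_x^{x+h}v$. Then $v_h(H)=0$. For $y>0$ we have $\int_\R|v(x+y)-v(x)|^2dx\le2t\cdot2y$. Therefore
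\[
\|v-v_h\|_2\le2\sqrt{th},\qquad h\|v_h'\|_2\le2\sqrt{th}.
\]
Set $g_0=v_{h_0}$ and $g_j=v_{h_j}-v_{h_{j-1}}$ for $j\ge1$. Then $v=\sum_jg_j$ in $L^2[0,H]$. The two bounds above and $\|g_0\|_2\le t\sqrt H$ give $\|g_j\|_2+h_j\|g_j'\|_2\le10\sqrt{th_j}$ for every $j$. Apply \eqref{eq:parts} to $g_j$ with $h=h_j$ and sum over $j$.
\end{proof}

The next lemma collects the properties of isotonic regression that we need. The nonexpansiveness in (a) is classical, and (b) is a form of Marshall's lemma \cite{rwd}. Write $\hat G$ for the projection of $G\in\R^K$ onto the valid CDFs, that is, the nondecreasing vectors in $[0,1]^K$. It satisfies
\begin{equation}\label{eq:vi}
\langle G-\hat G,\,F-\hat G\rangle\le0\qquad\text{for every valid }F .
\end{equation}

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item[(a)] Let $u=\hat G_1-\hat G_2$, and let $v$ be $u$ clipped to $[-t,t]$, where $t>0$. Then $\langle u,v\rangle\le\langle G_1-G_2,v\rangle$. Consequently $\|u\|_1\le\|G_1-G_2\|_1$.
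\item[(b)] If $F$ is valid, then $D(\hat G,F)\le2\|I(G-F)\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vector $\hat G_1-v$ is the pointwise median of $\hat G_1-t$, $\hat G_2$ and $\hat G_1+t$. It is nondecreasing and lies between $\hat G_1$ and $\hat G_2$, so it is valid. By symmetry, so is $\hat G_2+v$. Now \eqref{eq:vi} gives $\langle G_1-\hat G_1,v\rangle\ge0\ge\langle G_2-\hat G_2,v\rangle$, which implies the first claim. Dividing by $t$ and letting $t\to0$ gives the second.

(b) For $\alpha\in[0,1]$, let $c_\alpha(G)=\max_{0\le x\le H}\{\alpha x-IG(x)\}$. For a valid CDF, the maximum is attained at an $\alpha$-quantile that carries positive mass. It equals $\alpha\,\mathrm{CVaR}_\alpha$ when $\alpha>0$ \cite{ru}, and zero when $\alpha=0$.

Let $R=I(G-\hat G)$, and let $p_0,\dots,p_K$ be the masses of $\hat G$. Testing \eqref{eq:vi} with the point mass at $x_k$ gives $\sum_jp_jR(x_j)\le R(x_k)$ for every $k$. So $R$ attains its minimum at every atom with $p_j>0$. It follows that $c_\alpha(G)=c_\alpha(\hat G)-\min R$ for every $\alpha$, and hence $c_\alpha(\hat G)=c_\alpha(G)-c_0(G)$. To finish, use $c_0(F)=0$ and $|c_\alpha(G)-c_\alpha(F)|\le\|I(G-F)\|_\infty$.
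\end{proof}

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}
Throughout this appendix, $f=F_{\ts}-F^{\pi,K}$.

\paragraph{Proof of Proposition~\ref{prop:scale}}
Equation~\eqref{eq:fp} and $\eta^{\pi,K}=\Pi_K\T\eta^{\pi,K}$ give $\Pi_\phi f=\Pi_\phi Yf$. Since $F_{\ts}-F_\theta$ lies in the feature span,
\[
(\mathrm{Id}-\Pi_\phi)f=(\mathrm{Id}-\Pi_\phi)(F_\theta-F^{\pi,K}).
\]
The operator $\Pi_\phi$ acts only on the state variable, so it is an orthogonal projection for every choice of Hilbert norm on $\R^K$. Lemma~\ref{lem:contract}, Jensen's inequality and stationarity give $\|Yf\|_{(h),\mu}^2\le\gamma\|f\|_{(h),\mu}^2$. By Pythagoras' theorem,
\[
\|f\|_{(h),\mu}^2\le\gamma\|f\|_{(h),\mu}^2+\|F_\theta-F^{\pi,K}\|_{(h),\mu}^2 .
\]
This proves the first claim. For the second, apply Lemma~\ref{lem:embed} once with the minimizer defining $\eps_K$, and once with $\theta=0$, for which $\|F_0-F^{\pi,K}\|_{2,\mu}\le\sqrt H$. \qed

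The same argument in the norm $\|\cdot\|_2$ gives $\|f\|_{2,\mu}\le H$. Hence $\|\ts\|_{V_1}\le\sqrt H(H+\sqrt H)\le2H^{3/2}$.

\paragraph{Proof of Theorem~\ref{thm:upper}}
Note that $\eps_K\le H$. By Minkowski's inequality and Proposition~\ref{prop:scale},
\begin{equation}\label{eq:B}
\bigl(\E_\mu\mathcal B(f(s))^2\bigr)^{1/2}\le\sum_{j\ge0}\min\bigl\{2\sqrt H\eps_K,\ 2^{-j/2}H^{3/2}\bigr\}\lesssim\sqrt H\,\eps_K\Lambda(\eps_K).
\end{equation}
The last step splits the sum at $j=2\log_2(H/\eps_K)$.

Fix $s$, and apply Lemma~\ref{lem:iso}(a) to $G_1=F_{\ts}(s)$ and $G_2=\hat G_2=F^{\pi,K}(s)$. The function $u$ is a difference of two probability CDFs, so $u$ and its clipped version $v$ have total variation at most $2$. Lemma~\ref{lem:dual} then gives
\[
\|u\|_1\le tH+\frac{\langle u,v\rangle}t\le tH+\frac{\langle f(s),v\rangle}t\le tH+\frac{10\,\mathcal B(f(s))}{\sqrt t}.
\]
Choosing $t=(\mathcal B(f(s))/H)^{2/3}$ yields $\|u\|_1\le11H^{1/3}\mathcal B(f(s))^{2/3}$, which also holds when $f(s)=0$. Jensen's inequality and \eqref{eq:B} prove the Wasserstein bound.

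Lemma~\ref{lem:dual} with $v=\ind_{[0,x)}$ gives $\|If(s)\|_\infty\le10\,\mathcal B(f(s))$. Lemma~\ref{lem:iso}(b) and \eqref{eq:B} prove the bound for $D_\mu$. \qed

\paragraph{Proof of Corollary~\ref{cor}}
We first bound the grid error. Along a trajectory from $s$, put $X_n=0$. For $t=n-1,\dots,0$, let $X_t=r_t+\gamma X_{t+1}+\xi_t$ be the unbiased random rounding of $r_t+\gamma X_{t+1}$. Then $X_0$ has law $((\Pi_K\T)^n\delta_0)(s)$. Given the trajectory, the $\xi_t$ are martingale differences in reverse time, with variances at most $\iota^2/4$. Thus $\E(\sum_t\gamma^t\xi_t)^2\le H\iota^2/4$. Letting $n\to\infty$ gives
\[
W_{1,\mu}(\eta^{\pi,K},\eta^\pi)\le\iota\sqrt H/2\le\eps/2 .
\]

Next, let $\eta$ be a grid-free linear model. Then $\Pi_K\eta$ differs from some $\eta_\theta$ only through the uniform baseline, by at most $\iota$ in $W_1$. The map $\Pi_K$ is nonexpansive in $W_1$ and fixes $\eta^{\pi,K}$. Hence $\eps_K\le\eps_\phi+\eps/2+\iota\le3\eps$. On $(0,H]$ the function $x\Lambda(x)$ increases and $\Lambda$ decreases, so $\eps_K\Lambda(\eps_K)\le3\eps\Lambda(\eps)$.

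Theorem~\ref{thm:upper} and the triangle inequality now give both claims for $\theta=\ts$. For general $\theta$, use $D\le W_1$ and the nonexpansiveness in Lemma~\ref{lem:iso}(a). \qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{A Common Construction}\label{app:frame}
Let $L=\lceil H\rceil$, and fix integers $N\ge1$ and $1\le m\le L$. Put
\[
L'=\lceil H\log(2^{11}N)\rceil,\qquad T=2L+m+L',\qquad w=\frac H{2^{10}N}.
\]
The chain cycles through layers $0,\dots,T-1$, which form four consecutive groups.
\begin{itemize}
\item In the $L$ \emph{approach} layers, the state carries an unchanging label.
\item The $m$ \emph{middle} layers are specified in each application. On leaving them, the chain selects a payout label $(i,b)\in[N]\times\{\pm1\}$.
\item The $L$ \emph{payout} layers keep this label. Each pays $u_{i,b}$, where $u_{i,-}=(2i-1)/(2N)$ and $u_{i,+}=i/N$.
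\item The $L'$ \emph{idle} layers have one state each. From the last one, the chain returns to layer $0$ with a fresh uniform label.
\end{itemize}
All other rewards are zero. We delete unreachable states, so the chain is irreducible and each layer has stationary mass $1/T\le1/H$. The approach layers have total mass $L/T\gtrsim1/\log(2N)$.

Each layer has its own block of features, which vanishes on the other layers and spans the constants on its own. The uniform baseline therefore plays no role, and projections onto the model act layer by layer. Unless stated otherwise, the block consists of the indicators of the states in the layer.

For $t\le L+m$, let $\kappa_{t,i,b}$ be the law of the return from layer $t$, given that the coming payout label is $(i,b)$. It does not depend on the current state. Thus a state in layer $t$ whose payout label has law $p$ has return distribution $\sum_{i,b}p(i,b)\kappa_{t,i,b}$.

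We also need a categorical version of these measures. Start from any categorical probability measure at the last idle state, and back it up to layer $t$ along the rewards of label $(i,b)$, applying $\Pi_K$ after each step. For either version, set
\[
\Delta_{t,i}=F_{\kappa_{t,i,+}}-F_{\kappa_{t,i,-}},\qquad \rho_t=\gamma^{L+m-t}(1-\gamma^L)H .
\]

\begin{lemma}\label{lem:windows}
Let $\gamma\ge1/2$, and in the categorical version let $K\ge2^{11}HN$. Then $\rho_t\in[H/128,H]$, and $\kappa_{t,i,b}$ is supported within $w$ of $\rho_tu_{i,b}$. The functions $\Delta_{t,1},\dots,\Delta_{t,N}$ are nonpositive and have disjoint supports. Each equals $-1$ on the interval $[\rho_tu_{i,-}+w,\rho_tu_{i,+}-w)$, which has length at least $2w$, and
\[
2w\le\|\Delta_{t,i}\|_1\le H/N .
\]
\end{lemma}
\begin{proof}
The range of $\rho_t$ follows from $1/8\le\gamma^L\le1/2$. The current cycle contributes $\rho_tu_{i,b}$ to the return. The continuation contributes between $0$ and $\gamma^{L'}H\le w/2$. Rounding moves the result by at most $H\iota\le w/2$. Adjacent centres are $\rho_t/(2N)$ apart, and this spacing lies in $[4w,H/(2N)]$. The claims follow.
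\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{The instances}
Let $m=N\le L$, $\beta\in(0,1]$ and $M=4n^2$. An instance is indexed by a sign $c$ and by keys $\zeta_{i,j}\in\{\pm1\}$, where $i\in[N]$ and $j\in[M]$.

Approach labels are vectors $z\in\{\pm1\}^N$, and states in the $i$th middle layer are pairs $(z,j)$. On entering that layer, the chain draws $j$ uniformly from $[M]$ and multiplies $z_i$ by $\zeta_{i,j}$. On leaving it, the chain multiplies $z_i$ by $c\zeta_{i,j}$. The net effect of all the middle layers is $z\mapsto cz$. After the last multiplication, the payout label $(i,b)$ is drawn with probability $(1+\beta bz_i)/(2N)$.

The feature block is $(1,z)/\sqrt{N+1}$ in each approach layer. In the $i$th middle layer it is the same vector with $z_i$ removed. The stationary law is uniform within every layer, so $\mathcal S$, $\phi$ and $\mu$ do not depend on $(c,\zeta)$. The feature covariance is diagonal with entries at least $1/(2NT)$. Hence $\max\{d,\lambda_{\min}^{-1}\}\le2NT\lesssim H^2\log H$.

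\paragraph{Misspecification and separation}
Consider a state in an approach or middle layer $t$. It determines the vector $z^*$ that will be used to draw the payout label, and its true CDF is
\begin{equation}\label{eq:affine}
\frac1{2N}\sum_{i,b}F_{\kappa_{t,i,b}}+\frac\beta{2N}\sum_iz_i^*\Delta_{t,i}.
\end{equation}
The payout labels of later cycles are independent and uniform, so the measures $\kappa_{t,i,b}$ do not depend on $(c,\zeta)$.

In the approach layers $z^*=cz$, so \eqref{eq:affine} lies in the feature span. In the $i$th middle layer, $z_l^*=z_l$ for $l<i$ and $z_l^*=cz_l$ for $l>i$. Dropping the $i$th term of the second sum gives an element of the span, at a $W_1$ cost of at most $\beta H/(2N^2)$. All other layers are represented exactly. Therefore
\begin{equation}\label{eq:mis}
\eps_\phi\le\frac{\beta H}{2N^2}\sqrt{\frac NT}\le\beta\sqrt H\,N^{-3/2}.
\end{equation}

On the approach layers, the true distributions depend only on $c$. By Lemma~\ref{lem:windows}, the two alternatives are at $W_1$ distance at least $2\beta w$ at every approach state. Their $W_{1,\mu}$ separation on these layers is thus at least
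\[
\sigma:=2\beta w\sqrt{L/T}\gtrsim\frac{\beta H}{N\sqrt{\log(2N)}}.
\]
When $N=1$, the means are separated by the same amount, because $\Delta_{t,1}$ has constant sign.

\paragraph{Indistinguishability}
Draw the keys independently and uniformly. A sampled transition is a function of at most two signs, $c\zeta_{i,j}$ for the layer it leaves and $\zeta_{i+1,j'}$ for the layer it enters, and of further randomness whose law does not involve $(c,\zeta)$. This further randomness includes the current state and the indices $j,j'$.

The $n$ samples use at most $2n$ key indices. These are all distinct with probability at least $1-2n^2/M=1/2$. Given distinct indices, the signs involved are independent and uniform under either value of $c$. So the laws of the data under $c=1$ and $c=-1$ share a component of mass at least $1/2$. By the triangle inequality, the two risks of any estimator, averaged over the keys, sum to at least $\sigma/2$. Hence some instance $(c,\zeta)$ has risk at least $\sigma/4$.

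For (a), take $\beta=1$ and $N=\lceil(\sqrt H/\eps)^{2/3}\rceil$. Then $N\le L$ because $\eps\ge1/H$. Also $H/N\ge(H\eps)^{2/3}/2$ and $\log(2N)\lesssim\Lambda(\eps)$. For (b), take $N=1$ and $\beta=\eps/\sqrt H$. In both cases \eqref{eq:mis} gives $\eps_\phi\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:had}
Take $m=1$, and let $N$ be a power of two. Let $\mathcal Z\subset\{\pm1\}^N$ consist of the rows of a Hadamard matrix and their negatives. Let $\mathcal Z'=\{\pm\sqrt Ne_j:j\in[N]\}$, where the $e_j$ are the coordinate vectors. The approach and middle layers carry a label $y$ from the disjoint union of $\mathcal Z$ and $\mathcal Z'$. Each of these sets has $2N$ elements, is symmetric under $y\mapsto-y$, and has identity covariance under its uniform law.

The middle feature block consists of $y$, the indicator of $\mathcal Z$, and the $N$ indicators of the pairs $\{\pm\sqrt Ne_j\}\subset\mathcal Z'$, all divided by $\sqrt{N+1}$. The payout label is drawn with probability
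\[
p(i,b\mid y)=p_i^0(y)+\frac b{2N}\,a(y)\,y_i .
\]
On $\mathcal Z$ we set $p_i^0=1/(2N)$ and $a=a_1$. On $\mathcal Z'$ we set $p_i^0(y)=\frac12\ind\{y_i\ne0\}$ and $a=a_2$. These are probabilities whenever $|a_1|\le1$ and $|a_2|\le\sqrt N$. The marginal law of the payout label is uniform, so $\mu$ does not depend on $(a_1,a_2)$.

The functions $p_i^0$ lie in the feature span. On each of $\mathcal Z$ and $\mathcal Z'$, the coordinates $y_i$ are orthonormal and orthogonal to the indicator features. Hence
\begin{equation}\label{eq:proj}
\tilde p(i,b\mid y):=\bigl(\Pi_\phi\,p(i,b\mid\cdot)\bigr)(y)=p_i^0(y)+\frac b{2N}\,\frac{a_1+a_2}2\,y_i .
\end{equation}
Replacing $a$ by the constant $a_1$ in the middle-layer return distributions puts them in the span. This changes only the states in $\mathcal Z'$, each by at most $|a_2-a_1|H/(2N^{3/2})$ in $W_1$. So
\begin{equation}\label{eq:mis2}
\eps_\phi\le\tfrac12|a_2-a_1|\sqrt H\,N^{-3/2}.
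\end{equation}

Choose $N$ between $(\sqrt H/\eps)^{2/3}$ and twice this number, and take $(a_1,a_2)=(1,-1)$ or $(-1,1)$. Both instances have $\eps_\phi\le\eps$. They differ only in the transition out of the middle layer. By \eqref{eq:proj} they have the same moments \eqref{eq:moments}, so a linear-system procedure returns the same output for both.

At every approach state with label in $\mathcal Z$, the two true CDFs differ by $N^{-1}\sum_iy_i\Delta_{t,i}$, which has $L^1$ norm at least $2w$. The error on one of the instances is therefore at least
\[
w\sqrt{L/(2T)}\gtrsim(H\eps)^{2/3}/\sqrt{\Lambda(\eps)}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}
\paragraph{Part (a)}
We first remove the grid. Let $\eta^{(0)}=\eta^\pi$ and $\eta^{(n+1)}=\Pi_\phi\T\eta^{(n)}$. These signed measures have mass one because $\Pi_\phi1=1$. The map $\Pi_\phi\T$ is a $\sqrt\gamma$-contraction in $\ell_{2,\mu}$, so their CDFs converge in $\|\cdot\|_{2,\mu}$ to a limit $G$ with $G=\Pi_\phi\T G$. Here all CDFs are extended by $0$ to the left of $[0,H]$ and by $1$ to the right.

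The characteristic functions of $\eta^{(n)}$ satisfy
\[
\chi_{n+1}(\cdot,\omega)=\Pi_\phi\,\E\bigl[e^{\mathrm i\omega r}\chi_n(s',\gamma\omega)\mid s=\cdot\,\bigr],
\]
and $\chi_0$ is a fixed point of the same recursion without $\Pi_\phi$. By stationarity, $\|\chi_n(\cdot,\omega)\|_{L^2(\mu)}\le1$. Two measures have characteristic functions that differ by at most $|\omega|$ times their $W_1$ distance, so $\|(\mathrm{Id}-\Pi_\phi)\chi_0(\cdot,\omega)\|_{L^2(\mu)}\le\eps|\omega|$.

Put $E_n(\omega)=\|(\chi_n-\chi_0)(\cdot,\omega)\|_{L^2(\mu)}^2$. Pythagoras' theorem gives $E_{n+1}(\omega)\le E_n(\gamma\omega)+\eps^2\omega^2$. By induction $E_n(\omega)\le H\eps^2\omega^2$, and also $E_n\le4$. Applying Plancherel's identity and letting $n\to\infty$, we get
\begin{align*}
\|G-F_{\eta^\pi}\|_{2,\mu}^2&\le\frac1{2\pi}\int_\R\min\{H\eps^2,4\omega^{-2}\}\,d\omega\lesssim\sqrt H\eps,\\
\E_\mu\int_\R|G(s,x+y)-G(s,x)|^2dx&\le\frac1{2\pi}\int_\R\frac{|e^{\mathrm i\omega y}-1|^2}{\omega^2}\,d\omega=|y|.
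\end{align*}
The variance of $G$ on a cell is half its mean squared increment there. The second bound therefore gives $\|G-\Pi_KG\|_{2,\mu}^2\le(2\iota)^{-1}\int_{-\iota}^{\iota}|y|\,dy\le\iota$.

Since the features span the constants, \eqref{eq:fp} reads $F_{\ts}=\Pi_K\Pi_\phi\T F_{\ts}$. Also $\Pi_KG=\Pi_K\Pi_\phi\T G$. Hence
\[
\|F_{\ts}-G\|_{2,\mu}^2=\|F_{\ts}-\Pi_KG\|_{2,\mu}^2+\|\Pi_KG-G\|_{2,\mu}^2\le\gamma\|F_{\ts}-G\|_{2,\mu}^2+\iota .
\]
The left-hand side is thus at most $H\iota\le\sqrt H\eps$. We conclude that $\ell_{2,\mu}^2(\eta_{\ts},\eta^\pi)\lesssim\sqrt H\eps$, and the claim follows from $W_1\le\sqrt H\,\ell_2$.

\paragraph{Part (b)}
For this part and the next, let $N\ge2$ be the power of two in $(\sqrt H/\eps,2\sqrt H/\eps]$. Then $K\ge2^{11}HN$, so Lemma~\ref{lem:windows} applies in its categorical version.

Use the instance of Appendix~\ref{app:had} with $(a_1,a_2)=(0,\sqrt N)$. By \eqref{eq:mis2}, $\eps_\phi\le\eps$. Let $\kappa_{t,i,b}$ be the categorical measures generated by the value of $\eta^{\pi,K}$ at the last idle state. Define a model that equals $\eta^{\pi,K}$ in the payout and idle layers, and equals $\sum_{i,b}\tilde p(i,b\mid y)\kappa_{t,i,b}$ at label $y$ in each layer $t\le L$.

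This model satisfies \eqref{eq:fp} in the middle layer by \eqref{eq:proj}. It satisfies \eqref{eq:fp} at the last idle state because $p$ and $\tilde p$ have the same average over $y$. In the remaining layers it does so by construction. By uniqueness, it is $\eta_{\ts}$.

For $y\in\mathcal Z$, the true distributions at the approach labels $y$ and $-y$ coincide. The CDFs of $\eta_{\ts}$ at these labels differ by $(2\sqrt N)^{-1}\sum_iy_i\Delta_{t,i}$, which has $L^1$ norm at least $\sqrt Nw$. The errors at $y$ and $-y$ therefore sum to at least $\sqrt Nw$, and
\[
W_{1,\mu}(\eta_{\ts},\eta^\pi)\gtrsim\sqrt Nw\sqrt{L/T}\gtrsim\frac H{\sqrt{N\log(2N)}}\gtrsim\frac{H^{3/4}\eps^{1/2}}{\sqrt{\Lambda(\eps)}}.
\]

\paragraph{Part (c)}
Use the construction of Appendix~\ref{app:frame} with $m=1$ and labels $1,2,3,4$ in the approach and middle layers. Label $1$ leads to payout $(1,-)$, label $2$ leads to $(1,+)$, and labels $3$ and $4$ lead to $(N,+)$. Put $\tau=2^{-7}N^{-1/2}$. As the middle features, take an orthonormal basis of
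\[
\{g\in\R^4:\ g_3-g_4=\tau(g_1-g_2)\},
\]
a subspace that contains the constants. Giving middle label $2$ the return distribution of label $1$ produces a linear model. So $\eps_\phi\le(H/N)T^{-1/2}\le\eps$.

In a layer with indicator features, $\Pi_{\mathcal V}$ acts on probability measures as $\Pi_K$. Let $\kappa_{t,i,b}$ be the categorical measures generated by the value of $\eta^{\rm c}$ at the last idle state. Let $F_1$, $F_2$ and $F_3=F_4$ be the CDFs of $\kappa_{L,1,-}$, $\kappa_{L,1,+}$ and $\kappa_{L,N,+}$. Since $\Pi_K$ is an orthogonal projection, the middle-layer CDFs $G_1,\dots,G_4$ of $\eta^{\rm c}$ minimize
\[
\sum_{l=1}^4\|G_l-F_l\|_2^2\qquad\text{over valid CDFs with }G_3-G_4=\tau(G_1-G_2).
\]
The choice $\bigl(F_1,\,F_2,\,(1-\tau)F_3+\tau F_1,\,(1-\tau)F_3+\tau F_2\bigr)$ is feasible, and its cost is at most $2\tau^2H=w/8$.

By Lemma~\ref{lem:windows}, $F_1-F_2=1$ on an interval of length at least $2w$ lying to the left of $\rho_L/2$. If $G_1-G_2\le1/2$ throughout this interval, the cost would be at least $2w/8$, contradicting optimality. So some $x\le\rho_L/2$ satisfies
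\[
G_3(x)\ge\tau\bigl(G_1(x)-G_2(x)\bigr)\ge\tau/2 .
\]
Backing up to an approach layer $t$ shows that, at label $3$, $\eta^{\rm c}$ puts mass at least $\tau/2$ on $[0,\rho_t/2+w]$. The true return from that state is at least $\rho_t$. Its $W_1$ error is therefore at least $\frac\tau2(\rho_t/2-w)\gtrsim H/\sqrt N$. These states have total mass $L/(4T)$, and the bound follows as in part (b). \qed

\end{document}
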